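# The Strong Converse Threshold of Hierarchical Secure Aggregation with Heterogeneous Security Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA), a server learns the sum of $K$ users' inputs through a layer of relays. Li et al. studied the source key rate needed to hide prescribed sets of inputs perfectly from prescribed sets of colluders. We ask how far this rate can be lowered if each security constraint need only hold within total variation distance $\epsilon$ and the server may err with probability $\eta$. Inputs are independent and uniform, their length tends to infinity, and $\delta=\epsilon/(1-\eta)<1$.

For every feasible instance, we prove that at most a fraction $\delta$ of the key can be saved, and that nothing can be saved when $\delta<4/(K^2+4)$. We then construct instances whose key rate drops at $\delta=(4+o(1))/K^2$, so this threshold is sharp, including its constant. The effect needs both clustering and heterogeneity: the threshold is at least $1/(2K)$ if every cluster has one user or if every user is protected. Finally, we determine the key rate for all $\delta<1$ in two families. In the first, protected users never collude. In the second, at least $2t+1$ users are individually protected against any $t$ colluders.

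## I. Introduction

In federated learning, a server trains a model from the sum of many users' updates. Secure aggregation lets it compute this sum without seeing the summands [2]. In the information-theoretic version, users mask their inputs with correlated keys, and a main cost is the size of the source key from which these are derived.

Zhao and Sun [3] found this size for a star network. Li, Zhao and Sun [4] allowed arbitrary families of protected sets and collusion sets, and found that a linear program (LP) governs the answer. Zhang et al. [5] placed relays between the users and the server. Li et al. [1] combined the last two models, giving formulas for the key rate in two regimes and bounds in a third. Decentralized and multi-server versions followed [6], [7].

All of these converse bounds assume zero leakage and zero error. A designer who wants a shorter key would naturally relax both to statistical guarantees. We ask when this helps. If it does not, one says that a *strong converse* holds.

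The closest work on imperfect secure aggregation is by Chou, Kliewer and Yener [8]. For a star network with all inputs protected, they show that the key rate falls linearly with the permitted mutual information rate. For total variation, other problems show two behaviors. Secret key agreement has a strong converse whenever error and leakage sum to less than one [9], whereas the wiretap channel has a phase change [10]. We know of no such result for the models of [1], [4].

Heterogeneity creates a new opportunity. The dealer can choose at random among several cheaper schemes, each violating a few constraints, so that any one constraint is rarely violated. The question is how thinly the violations can be spread. With one user per cluster, some constraint must fail with probability of order at least $1/K$. In larger clusters, the relay's addition can hide a compromised key from the server, and we show that this permits order $1/K^2$.

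### A. Summary of Contributions

- We prove a strong converse for every feasible instance when $\delta<4/(K^2+4)$. It covers nonlinear schemes and arbitrary message sizes (Theorem 1).
- We construct instances showing that this threshold is asymptotically optimal (Theorem 2).
- We find the exact key rate for every $\delta<1$ in the two families named in the abstract. The second rests on an extremal inequality for polymatroids (Theorem 3).

Our converse applies the information spectrum method [11] to all variables of a scheme at once, in the spirit of the decomposition into uniform parts in [12]. The chain-rule passage from entropies to an LP is taken from [4], [1]. We need it in a form that covers all regimes, which also corrects one case of [1, Theorem 1] (Remark 1).

*Notation.* We write $[n]=\{1,\dots,n\}$, $X_A=(X_k)_{k\in A}$ and $\ell(A)=\sum_{k\in A}\ell_k$. A polymatroid is a monotone submodular set function $h$ with $h(\emptyset)=0$. The quantities $h(\cdot|\cdot)$ and $I_h(\cdot;\cdot|\cdot)$ are defined as for entropy. We say that $B$ *determines* $A$ if $h(A|B)=0$.

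## II. Problem Statement

### A. Network Model

The network is that of [1]. The set $\mathcal K$ of $K$ users is partitioned into clusters $\mathcal K_1,\dots,\mathcal K_U$, with $U\ge2$. The inputs $W_k$ are independent and uniform on $\mathbb F_q^L$, and we put $\sigma_A=\sum_{k\in A}W_k$.

The source key $Z_\Sigma$ is independent of the inputs and has any distribution on at most $q^{L_{Z_\Sigma}}$ values. User $k$ holds a function $Z_k$ of $Z_\Sigma$, and sends its relay a function $X_k$ of $(W_k,Z_k)$. Relay $u$ sends the server a function $Y_u$ of $X_{\mathcal K_u}$. The server estimates $\sigma_{\mathcal K}$ from $Y_{[U]}$, with error probability $P_e$.

### B. Security Model

We are given a family $\mathcal S$ of protected sets and a family $\mathcal T$ of collusion sets, both nonempty and closed under subsets. The users in $\mathcal P=\bigcup_{S\in\mathcal S}S\neq\emptyset$ are *protected*. Those in $\mathcal H=\mathcal K\setminus\mathcal P$ are *helpers*.

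A *requirement* is a triple $c=(o,S,T)$, where $o$ is the server or a relay, $S\in\mathcal S$ and $T\in\mathcal T$. Its observation $O_c$ and side information $C_c$ are as follows.

**Server Security.** $O_c=Y_{[U]}$ and $C_c=(\sigma_{\mathcal K},W_T,Z_T)$.

**Relay Security.** For relay $u$, $O_c=X_{\mathcal K_u}$ and $C_c=(W_T,Z_T)$.

The leakage of $c$ is the total variation distance
$$\Delta_c=d_{\rm TV}\big(P_{W_SC_cO_c},\;P_{W_S|C_c}P_{C_cO_c}\big).$$
The model of [1] demands $P_e=0$ and $\Delta_c=0$ for all $c$. As there, each requirement is evaluated separately, so $S$ and $T$ do not depend on the realized keys.

**Performance Metrics.** Fix $\epsilon,\eta\ge0$ with $\epsilon+\eta<1$, and put $\delta=\epsilon/(1-\eta)$. A rate $R$ is *achievable* if some sequence of schemes with $L\to\infty$ satisfies
$$\limsup L_{Z_\Sigma}/L\le R,\qquad \limsup P_e\le\eta,\qquad \limsup\Delta_c\le\epsilon\ \text{ for all }c.$$
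The infimum of achievable rates is $R^*(\epsilon,\eta)$. Message sizes are unrestricted, but all our schemes use $L$ symbols per link.

### C. Auxiliary Definitions

**Definition 1 (Blocks).** Let $c=(o,S,T)$.

- If $o$ is relay $u$, the *blocks* of $c$ are the singletons in $(S\cap\mathcal K_u)\setminus T$.
- If $o$ is the server, they are the nonempty sets $\mathcal K_u\setminus T$ contained in $S$. When $S\cup T=\mathcal K$, one of these sets, if there is any, is discarded.

Let $r_c$ be the number of blocks, $B_c$ their union, and $D_c=\mathcal K\setminus(B_c\cup T)$. Call $c$ *active* if $r_c\ge1$, and *critical* if in addition $D_c\subseteq\mathcal H$.

We assume throughout that the instance is *feasible*, meaning that $D_c\ne\emptyset$ for every active $c$. Otherwise some relay and its colluders can run the server's decoder and learn a sum of protected inputs. This is the infeasible case of [1].

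**Definition 2 (Allocation).** An *allocation* is a vector $\ell\in\mathbb R_{\ge0}^{\mathcal K}$ with $\ell_k\in\{0,1\}$ for $k\in\mathcal P$. It *serves* an active $c=(o,S,T)$ at rate $R$ if $\ell_k=1$ on $B_c$ and
$$\ell(D_c)\ge1, \tag{1}$$
$$r_c+\ell(T)\le R. \tag{2}$$
Let $\Lambda(\delta)$ be the least $R$ at which some random allocation serves each active requirement with probability at least $1-\delta$. Put $R_0=\Lambda(0)$.

Thus $R_0$ is the value of an LP: set $\ell=1$ on $\mathcal P$, and minimize $R$ subject to (1) for critical $c$ and (2) for active $c$.

In general, there are finitely many choices for the set of served requirements and for $\ell$ on $\mathcal P$. Each choice gives an LP with integer data. Hence $\Lambda(\delta)$ is rational, and is attained with finitely many rational allocations.

**Definition 3 (Threshold).** The *threshold* $\delta^*$ of an instance is the supremum of all $x<1$ such that $R^*(\epsilon,\eta)=R_0$ whenever $\delta\le x$.

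**Example 1.** Take clusters $\{a_1,p_1\}$, $\{a_2,p_2\}$ and $\{x,y,e\}$. The maximal protected sets are $\{x\}$ and $S_1=\{a_1,p_1,a_2,p_2\}$. The maximal collusion sets are $\{x\}$, $\{p_1,p_2,y\}$ and $\{p_1,p_2,e\}$. With the server and $S_1$, these give
$$\ell_y+\ell_e\ge1,\qquad 4+\ell_y\le R,\qquad 4+\ell_e\le R.$$
The other constraints are implied, so $R_0=9/2$.

## III. Main Results

**Theorem 1.** The following hold for every feasible instance.

(a) $(1-\delta)R_0\le R^*(\epsilon,\eta)\le\Lambda(\delta)\le R_0$.

(b) $R^*(\epsilon,\eta)=R_0$ whenever
$$\delta<\frac1{\max\{|\mathcal P|,\ |\mathcal P||\mathcal H|+1\}}.$$
In particular, $\delta^*\ge4/(K^2+4)$ always, and $\delta^*\ge1/K$ if there are no helpers.

(c) If every cluster has one user, then $\delta^*\ge1/(2K)$.

*Remark 1.* Our scheme at $\delta=\eta=0$ is perfect, and any perfect scheme can be repeated. So $R_0$ is the optimal key rate in the model of [1]. In the notation of the journal version of [1], Example 1 has $a^*=3$, $d^*=4$ and $e^*=|\overline{\mathcal S}|=|\mathcal Q|=5<K$. It falls under Condition 1, Case 4), whose formula gives $4$ instead of the correct value $9/2$. The conference version defines $\mathcal Q$ differently and gives valid bounds for this example. We therefore measure all savings against $R_0$.

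**Theorem 2.** For all integers $b\ge2$ and $g,n\ge1$, there is a feasible instance with $K=(b+1)(g+1)+n$ users such that
$$R_0=b(g+1)+\frac g{gn+1},$$
while
$$R^*(\epsilon,\eta)\le b(g+1)+\frac{g-1}{(g-1)n+1}<R_0\qquad\text{whenever }\delta\ge\frac1{bgn}.$$
Consequently, the smallest threshold of a feasible $K$-user instance is $(4+o(1))/K^2$.

*Remark 2.* Theorem 2 locates the point at which the key rate first moves. The saving at that point is small, as Theorem 1(a) says it must be.

**Theorem 3.** The following hold for any clustering.

(a) If the instance is feasible and no collusion set contains a protected user, then $R^*(\epsilon,\eta)=\Lambda(\delta)$.

(b) Let $\mathcal T$ consist of all sets of at most $t\ge1$ users. Let the nonempty protected sets be singletons, with $m=|\mathcal P|\ge2t+1$. Then
$$R^*(\epsilon,\eta)=\min\{r\in[t+1]:\Phi_r\ge1-\delta\},$$
where
$$\Phi_r=\max_{n\in[m]}\ \frac nm\sum_{j=0}^{r-1}\frac{\binom{n-1}{j}\binom{m-n}{t-j}}{\binom{m-1}{t}}. \tag{3}$$

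**Corollary 1.** Suppose there are one protected user and $n$ helpers, and $\mathcal T$ consists of all sets of at most $n-w$ helpers, where $w\in[n]$. Then $R^*(\epsilon,\eta)$ is the least $\ell(\mathcal H)$ over all $\ell\ge0$ such that $\ell(D)\ge1$ for at least a fraction $1-\delta$ of the $w$-subsets $D\subseteq\mathcal H$.

These results have the following consequences.

1. For $w=1$, Corollary 1 gives $R^*(\epsilon,\eta)=\lceil(1-\delta)n\rceil$. So the factor $1-\delta$ in Theorem 1(a) and the order $1/K$ in Theorem 1(c) are optimal.
2. For general $w$, the minimization in Corollary 1 is the storage allocation problem of [13], a form of the fractional Erdős matching problem [14].
3. In Theorem 3(b), it is optimal to give keys to a random set of users of a fixed size. The threshold is $1-\Phi_t$. As $m\to\infty$ it tends to $1-t(t+1)^{-1-1/t}$, which is asymptotic to $(\ln t)/t$ for large $t$.

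## IV. Proof of Theorem 1

### A. Converse Proof of Example 1

We first outline the idea. Under perfect security, the critical requirement forces $H(Z_y)+H(Z_e)\ge L$. One server requirement and two relay requirements force $H(Z_\Sigma)\ge4L+H(Z_y)$, and three more do the same for $e$. So seven requirements prove the bound $9/2$.

Now replace each entropy by the corresponding information density. We will see that each requirement then holds exactly, in the limit, with probability at least $1-\delta$. If $\delta<1/7$, all seven hold together with positive probability, and the bound survives.

### B. General Converse Proof

A *profile of rate $R$* is a polymatroid $h$ on the symbols $Z_k,X_k,Y_u,\sigma_A$, where $W_k=\sigma_{\{k\}}$, with the following properties.

- (P1) $h(X_k|W_k,Z_k)=0$ and $h(Y_u|X_{\mathcal K_u})=0$.
- (P2) $h(F,Z_A)=\operatorname{rank}(F)+h(Z_A)$ for every $A\subseteq\mathcal K$ and every set $F$ of input sums, viewed as linear forms.
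- (P3) $h(\sigma_{\mathcal K}|Y_{[U]})=0$.
- (P4) $h(Z_{\mathcal K})\le R$.

It *meets* $c=(o,S,T)$ if $I_h(W_S;O_c|C_c)=0$.

**Lemma 1.** If $R$ is achievable, then there is a random profile of rate $R$ that meets each requirement with probability at least $1-\delta$.

*Proof.* For a set $F$ of variables of the length-$L$ scheme, define the random number
$$h_L(F)=-\tfrac1L\log_qP_F(F).$$
At every sample point, $h_L$ is monotone, vanishes on $\emptyset$, and satisfies (P1) and (P2). Let $G$ be the event of correct decoding, and fix $\gamma>0$. We use four bounds.

First, the ratio $P_FP_{F'}/(P_{F\cup F'}P_{F\cap F'})$ has expectation at most one. By Markov's inequality,
$$\Pr[h_L(F\cup F')+h_L(F\cap F')>h_L(F)+h_L(F')+\gamma]\le q^{-\gamma L}.$$
Second, given $Y_{[U]}$, only one value of $\sigma_{\mathcal K}$ is decoded correctly. Hence
$$\Pr[G,\ h_L(\sigma_{\mathcal K}|Y_{[U]})>\gamma]\le q^{-\gamma L}.$$
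Third, counting key values gives
$$\Pr[h_L(Z_{\mathcal K})>L_{Z_\Sigma}/L+\gamma]\le q^{-\gamma L}.$$
Fourth, the likelihood ratio of the two distributions in $\Delta_c$ is $q^{LI_{h_L}(W_S;O_c|C_c)}$. The set where it exceeds $q^{\gamma L}$ has probability at most $q^{-\gamma L}$ under the second distribution. Hence
$$\Pr[I_{h_L}(W_S;O_c|C_c)>\gamma]\le\Delta_c+q^{-\gamma L}.$$

Condition on $G$, which has probability at least $1-\eta-o(1)$. Every coordinate of $h_L$ lies in $[0,K+h_L(Z_{\mathcal K})]$, so the conditional laws are tight by the third bound. Let $h$ be a weak limit along a subsequence.

The limiting probability of an open set is at most the lower limit of its probabilities. Apply this to the four bounds and let $\gamma\downarrow0$. Almost surely, $h$ is submodular and satisfies (P1)–(P4). Moreover,
$$\Pr[I_h(W_S;O_c|C_c)>0]\le\epsilon/(1-\eta).\qquad\blacksquare$$

Say that a polymatroid $f$ on $\mathcal K$ *obeys* an active $c=(o,S,T)$ if
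$$f(B_c|T)\ge r_c\quad\text{and}\quad f(D_c|T)\ge1. \tag{4}$$
The next lemma is the polymatroid form of [1, Lemmas 2 and 3].

**Lemma 2.** If a profile $h$ meets an active $c$, then $f(A)=h(Z_A)$ obeys $c$.

*Proof.* Drop the subscript $c$, and let $B_1,\dots,B_r$ be the blocks. Let $M_i$ be the observed message that carries $B_i$. This is $X_k$ for a relay block $\{k\}$, and $Y_u$ for a server block $\mathcal K_u\setminus T$. It is determined by $(W_{B_i\cup T},Z_{B_i\cup T})$. Put $M=(M_1,\dots,M_r)$.

Since $D\neq\emptyset$, the forms $\sigma_{B_i}$ are linearly independent modulo $\sigma_{\mathcal K}$ and $W_T$. They are determined by $W_S$, and $h$ meets $c$. Therefore
$$h(\sigma_{B_1},\dots,\sigma_{B_r}|M,W_T,Z_T)=r,\qquad h(\sigma_B|M,W_T,Z_T)=1. \tag{5}$$

We use the following rule twice: if $h(\alpha|\beta,\Gamma,\Theta)=0$ and $I_h(\alpha,\beta;\Theta|\Gamma)=0$, then $h(\alpha|\beta,\Gamma)=0$.

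First take
$$\alpha=\sigma_{B_i},\quad\beta=M_i,\quad\Gamma=(W_T,Z_{B\cup T}),\quad\Theta=(W_{\mathcal K\setminus B_i},Z_{\mathcal K}).$$
Here $(\beta,\Gamma,\Theta)$ determines $Y_{[U]}$, hence $\sigma_{\mathcal K}$, hence $\alpha$. The independence follows from (P2), since $(W_{B_i},\Gamma)$ determines $(\alpha,\beta)$. So adding $Z_B$ to the conditioning reduces the first quantity in (5) to zero. This gives $h(Z_B|Z_T)\ge r$.

Next take
$$\alpha=\sigma_B,\quad\beta=M,\quad\Gamma=(W_T,Z_{D\cup T}),\quad\Theta=W_D.$$
Again $(\beta,\Gamma,\Theta)$ determines $Y_{[U]}$ and $\alpha$. The independence holds because $(W_{B\cup T},Z_{\mathcal K})$ determines $(\alpha,\beta,\Gamma)$. So adding $Z_D$ reduces the second quantity in (5) to zero, and $h(Z_D|Z_T)\ge1$. ∎

We now assign *witnesses* to the inequalities of the LP for $R_0$.

- For critical $c$, the only witness of (1) is $c$.
- For active $c=(o,S,T)$, the witnesses of (2) are $c$ and the requirements $(\text{relay of }p,\{p\},T\setminus\{p\})$ for $p\in T\cap\mathcal P$.

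Inequality (2) has at most $|\mathcal P|$ witnesses, because $B_c\subseteq\mathcal P\setminus T$ is nonempty.

**Lemma 3.** Let $f$ be a polymatroid on $\mathcal K$ with $f(\mathcal K)\le R$. Order the helpers. Set $\ell_k=f(k|\text{earlier helpers})$ on $\mathcal H$, and $\ell_k=1$ on $\mathcal P$. Then $\ell(\mathcal H)\le R$, and $\ell$ satisfies every inequality whose witnesses $f$ obeys.

*Proof.* The chain rule and submodularity give
$$f(A|\mathcal H\setminus A)\le\ell(A)\le f(A)\qquad(A\subseteq\mathcal H). \tag{6}$$
In particular, $\ell(\mathcal H)\le R$. For critical $c$ we have $\mathcal H\setminus D_c\subseteq T$, so $\ell(D_c)\ge f(D_c|T)\ge1$. For (2),
$$R\ge f(B_c\cup T)\ge f(T\cap\mathcal H)+\sum_{p\in T\cap\mathcal P}f(p|T\setminus\{p\})+f(B_c|T)\ge\ell(T)+r_c.\qquad\blacksquare$$

From now on, for an achievable $R$, let $h$ be the random profile of Lemma 1 and put $f(A)=h(Z_A)$.

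**Lower bound in (a).** By Lemma 2, the polymatroid $\mathbb E f/(1-\delta)$ obeys every active requirement. Lemma 3 gives $R/(1-\delta)\ge R_0$.

**Proof of (b).** Suppose $R<R_0$ is achievable. Then the inequalities of the LP have no solution in $\mathbb R_{\ge0}^{\mathcal H}$ at rate $R$. We select a small inconsistent subsystem.

If some inequality (2) fails when $\ell=0$ on $\mathcal H$, select it alone. It has at most $|\mathcal P|$ witnesses.

Otherwise, Helly's theorem gives at most $|\mathcal H|+1$ inequalities with no common nonnegative solution. At least one is of type (1), since $\ell=0$ satisfies all those of type (2). Together they have at most $|\mathcal P||\mathcal H|+1$ witnesses.

By the union bound, $h$ meets all the selected witnesses with positive probability. Lemmas 2 and 3 then produce a solution of the subsystem, a contradiction. Finally, both $|\mathcal P|$ and $|\mathcal P||\mathcal H|+1$ are at most $K^2/4+1$. ∎

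### C. Converse Proof for Clusters of One User

Let $\delta<1/(2K)$, and write $Y_k$ for the message of the relay of user $k$. If no requirement is critical, the first case in the proof of (b) applies, and we are done.

Otherwise, let $\tau$ be the minimum of $\ell(\mathcal H)$ over $\ell\ge0$ subject to (1) for all critical $c$. Since $r_c+\ell(T)\le\ell(\mathcal K)-\ell(D_c)$ when $\ell=1$ on $\mathcal P$,
$$R_0\le|\mathcal P|-1+\tau. \tag{7}$$
A basic optimal dual solution gives a set $\mathcal C$ of at most $|\mathcal H|$ critical requirements that already force $\ell(\mathcal H)\ge\tau$. Clusters are singletons, so we may replace each by $(\text{server},B_c,T)$ without changing $B_c$ or $D_c$.

If $h$ meets $(\text{server},B,T)$, where $B\cap T=\emptyset$ and $B\cup T\ne\mathcal K$, then (P2) gives
$$I_h(W_B;Y_{\mathcal K},W_T,Z_T)=0. \tag{8}$$

Let $c=(\text{server},B,T)\in\mathcal C$, $D=D_c$ and $k\in\mathcal P$, so that $k\in B\cup T$. Call $(c,k)$ *good* if $h$ meets $c$ and, in case $k\in T$, also meets $(\text{server},\{k\},T\setminus\{k\})$.

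For a good pair, put $\Gamma=(Y_{\mathcal P},W_{T\setminus\{k\}},Z_{T\setminus\{k\}})$. Then (8) and (P2) give
$$I_h(W_k;\Gamma)=0,\qquad I_h(W_{B\setminus\{k\}};W_k,\Gamma)=0.$$
Since $D\subseteq\mathcal H$, (P1) and (P2) give $I_h(W_D;W_{B\cup T},\Gamma)=0$. By the chain rule,
$$I_h(W_k;\,Y_{\mathcal P},W_{\mathcal K\setminus\{k\}},Z_{\mathcal H\setminus D})=0. \tag{9}$$

Fix $c_1\in\mathcal C$ and $p\in\mathcal P$. At most $2|\mathcal H|+|\mathcal P|\le2K$ requirements are needed to make all pairs $(c_1,k)$ and $(c,p)$ good. Fix a realization of $h$ that meets them all.

For $k\in\mathcal P$, apply (9) to $(c_1,k)$, and then use decodability:
$$h(Y_k|Y_{\mathcal P\setminus\{k\}},W_{\mathcal K})=h(Y_k|Y_{\mathcal P\setminus\{k\}},W_{\mathcal K\setminus\{k\}})\ge h(Y_k|W_{\mathcal K\setminus\{k\}},Z_{\mathcal K})\ge1.$$
Hence $\Omega=(Y_{\mathcal P},W_{\mathcal K\setminus\{p\}})$ satisfies $h(\Omega)\ge K-1+|\mathcal P|$.

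Next, $(\Omega,Z_{\mathcal H})$ determines $W_p$. So (9) for $(c,p)$ gives
$$h(Z_{D_c}|\Omega,Z_{\mathcal H\setminus D_c})\ge1\qquad(c\in\mathcal C).$$
Applying (6) to the polymatroid $A\mapsto h(Z_A|\Omega)$ yields $h(Z_{\mathcal H}|\Omega)\ge\tau$. Therefore
$$K+R\ge h(\Omega,Z_{\mathcal H})\ge K-1+|\mathcal P|+\tau.$$
With (7), this proves (c). ∎

### D. General Achievable Scheme

Let $\mathbb F$ be a finite extension of $\mathbb F_q$, and view the inputs as vectors in $\mathbb F^d$. A *key system* consists of a finite-dimensional $\mathbb F$-space $V$, linear maps $Z_k$ on $V$, and linear *masks* $N_k:V\to\mathbb F^d$. We require that $N_k$ factor through $Z_k$ and that $\sum_kN_k=0$.

The system *hides* an active $c=(o,S,T)$ at rate $R$ if $Z_T$ factors through a linear map $\Pi:V\to\mathbb F^{e}$ such that $r_cd+e\le Rd$ and
$$\Big(\sum_{k\in B_1}N_k,\ \dots,\ \sum_{k\in B_{r_c}}N_k,\ \Pi\Big):V\to\mathbb F^{r_cd+e}\quad\text{is onto}. \tag{10}$$

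**Lemma 4.** Fix $R$ and $d$ with $Rd$ an integer. Suppose that for all large $\mathbb F$ there is a random key system, with a bounded number of outcomes, that hides each active requirement at rate $R$ with probability at least $1-\delta$. Then $R$ is achievable.

The proof is given in Section VII.

For a rational allocation $\ell$, choose $d$ so that all $\ell_kd$ are integers. Split a Vandermonde matrix into matrices $F_k\in\mathbb F^{d\times\ell_kd}$, so that any $d$ of the columns are independent. Put
$$V=\Big\{(z_k)_{k\in\mathcal K}:z_k\in\mathbb F^{\ell_kd},\ \sum_kF_kz_k=0\Big\},\qquad Z_k=z_k,\qquad N_k=F_kz_k. \tag{11}$$

Suppose $\ell$ serves $c$, and take $\Pi=z_T$. We can choose $z_T$ and the block sums freely, since $F_k$ is invertible on $B_c$. By (1), some choice of $z_{D_c}$ then satisfies the equation in (11). So (10) holds, and (2) gives the dimension bound.

Apply Lemma 4 to the allocations attaining $\Lambda(\delta)$, with a common $d$. This gives $R^*(\epsilon,\eta)\le\Lambda(\delta)$ and completes the proof of Theorem 1. ∎

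## V. Proof of Theorem 2

### A. Achievable Scheme of Example 1

Take four independent uniform symbols $z_1,\dots,z_4$, and use the following masks.

| User | $p_1$ | $y$ | $a_1$ | $a_2$ | $p_2$ | $x$ | $e$ |
|---|---|---|---|---|---|---|---|
| Mask | $z_1$ | $-z_1$ | $z_2$ | $z_3$ | $z_4$ | $-z_2-z_3-z_4$ | $0$ |

Helper $y$ borrows the key of $p_1$, so the rate is $4$. If $y$ colludes with relay 1, then $W_{p_1}$ is exposed. If $y$ colludes with the server, no harm is done, because $z_2$ still masks $Y_1$. Choosing the lender from $\{p_1,p_2\}$ and the borrower from $\{y,e\}$ at random gives $\epsilon=1/4$.

The general construction makes almost every protected user a possible lender, and almost every helper a possible borrower.

### B. The General Instance

The clusters are $\mathcal K_u=\{a_u,p_{u,1},\dots,p_{u,g}\}$ for $u\in[b]$, and
$$\mathcal K_{b+1}=\{x,y_1,\dots,y_n,e_1,\dots,e_g\}.$$
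Let $A$ be the set of all $p_{u,i}$, and let $E=\{e_1,\dots,e_g\}$. The maximal protected sets are
$$\{x\},\qquad S_i=\{a_u,p_{u,i}:u\in[b]\}\quad(i\in[g]).$$
Thus $|\mathcal P|=b(g+1)+1$, and the helpers are the $y_j$ and the $e_i$. The maximal collusion sets are
$$A\cup\{y_j\}\ \ (j\in[n]),\qquad A\cup E,\qquad T_i=(\mathcal P\setminus S_i)\cup(E\setminus\{e_i\})\ \ (i\in[g]).$$
No $a_u$ ever colludes. The helpers in any collusion set lie within $E$ or within a single $\{y_j\}$. In particular $S\cup T\neq\mathcal K$, so no block is discarded.

Every active $c=(o,S,T)$ is of one of two kinds.

- *Ordinary:* $D_c$ contains $x$ or some $a_u$.
- *Special of index $i$:* $o$ is the server, $S=S_i$, and $\mathcal P\setminus S_i\subseteq T\subseteq T_i$. The blocks are $\{a_u,p_{u,i}\}$, and $D_c\supseteq\{y_1,\dots,y_n,e_i\}$, with equality for $T=T_i$.

To see this, suppose $c$ is not ordinary. Then every $a_u$ lies in $B_c$, so $o$ is the server (as $b\ge2$) and $x\notin S$. Hence $x\in T$, and $T\subseteq T_i$ for some $i$. Each block $\mathcal K_u\setminus T$ then contains $p_{u,i}$. This forces $S=S_i$ and $T\supseteq\mathcal P\setminus S_i$.

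So the instance is feasible. For both kinds,
$$r_c+|T\cap\mathcal P|\le|\mathcal P|-1. \tag{12}$$
Equality holds for the server with $S=S_1$ and $T=A\cup\{y_j\}$ or $T=A\cup E$, where the blocks are the $\{a_u\}$. Therefore $R_0=|\mathcal P|-1+\rho$, where $\rho$ is minimal subject to
$$\ell_{y_j}\le\rho,\qquad\ell(E)\le\rho,\qquad\sum_{j'}\ell_{y_{j'}}+\ell_{e_i}\ge1\qquad(i\in[g],\ j\in[n]).$$
Averaging over $i$ gives $n\rho+\rho/g\ge1$. Equality is attained by $\ell_{y_j}=\rho$ and $\ell_{e_i}=\rho/g$. So $\rho=g/(gn+1)$.

### C. General Achievable Scheme

Fix $(u,i,j)\in[b]\times[g]\times[n]$, and write $p=p_{u,i}$ and $y=y_j$. Put
$$\theta=\frac1{(g-1)n+1},\qquad R=|\mathcal P|-1+(g-1)\theta.$$
Let $\ell=1$ on $\mathcal P$, and
$$\ell_{y_{j'}}=(g-1)\theta\ \text{ for all }j',\qquad \ell_{e_i}=0,\qquad \ell_{e_{i'}}=\theta\ \text{ for }i'\ne i.$$
Every collusion set has $\ell(T\cap\mathcal H)\le(g-1)\theta$.

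Modify (11) so that $y$ cancels the mask of $p$:
$$V=\Big\{(z_k)_{k\in\mathcal K}:\sum_{k\ne p}F_kz_k=0\Big\},\qquad Z_y=(z_y,z_p),\qquad N_y=F_yz_y-F_pz_p. \tag{13}$$
The other keys and masks are as before, so the masks sum to zero.

Call $(o,S,T)$ *sacrificed* if $o$ is relay $u$, $p\in S$ and $y\in T$. We show that every other active requirement is hidden at rate $R$. Let $T'=T\cup\{p\}$ if $y\in T$, and $T'=T$ otherwise. Take $\Pi=z_{T'}$.

*Ordinary requirements.* Each block contains a user outside $T'$. Indeed, this could fail only if $y\in T$ and $\{p\}$ is a block. For a relay, that is the sacrificed case. For the server, any block containing $p$ also contains $a_u$.

Choose $z_{T'}$ freely, and use one user outside $T'$ in each block to set that block's sum. Then use a user $x$ or $a_{u'}$ in $D_c$ to satisfy the equation in (13). This proves (10). The $r_c+1$ users just used are distinct, protected and outside $T'$. So $r_c+|T'\cap\mathcal P|\le|\mathcal P|-1$, and $r_c+\ell(T')\le R$.

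*Special requirements.* Here $T'=T$, and (12) gives the dimension bound.

If the index is $i'\ne i$, then $\ell(D_c)\ge n(g-1)\theta+\theta=1$. So $z_{D_c}$ can satisfy the equation for any choice of $z_T$ and the block sums.

If the index is $i$, first fix $z_T$ and the block sums outside cluster $u$. Then choose $z_{a_u}$ to satisfy the equation. Finally use $z_p$, which does not occur in the equation, to set the remaining block sum. This proves (10) in both cases.

Now choose $(u,i,j)$ uniformly. A given requirement is sacrificed by at most one triple, because its observer fixes $u$, its protected set fixes $i$, and its collusion set fixes $j$. So each active requirement is hidden with probability at least $1-1/(bgn)$. Lemma 4 gives the claimed rate.

For the last assertion, take $b=g=\lfloor\sqrt{K/2}\rfloor-1$ and $n=K-(g+1)^2$. Then $bgn=(1-o(1))K^2/4$. Theorem 1(b) supplies the matching lower bound on $\delta^*$. ∎

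## VI. Proof of Theorem 3

### A. Protected Users That Never Collude

In part (a), the only witness of either inequality of $c$ is $c$ itself. By Lemmas 1–3, an achievable $R$ gives a random allocation that serves each active requirement with probability at least $1-\delta$. So $R\ge\Lambda(\delta)$, and Theorem 1(a) gives equality.

For Corollary 1, this allocation also has $\ell(\mathcal H)\le R$. Averaging over the $w$-subsets gives the converse.

For achievability, permute an optimal $\ell$ on $\mathcal H$ uniformly at random, and give the protected user weight one. Every active requirement has $r_c=1$ and $D_c=\mathcal H\setminus T$, with $|D_c|\ge w$. So (1) holds with probability at least $1-\delta$, and it implies (2) at rate $\ell(\mathcal H)$. ∎

### B. Achievable Scheme under Threshold Collusion

In part (b), every active requirement has a single block $\{k\}$. Let $\ell$ be the indicator of a uniform $n$-subset of $\mathcal P$, with $n\ge r+1$. The requirement is served at rate $r$ if $\ell_k=1$ and $\ell(T)\le r-1$, since then $\ell(D_c)\ge1$. The probability of this event is at least the $n$th term of the maximum in (3).

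For $r=t+1$, take $n=m$. For $r\le t$, we must check that the maximum is attained at some $n\ge r+1$. The terms with $n\le r$ are at most $r/m$. Since $m-1\ge2t$, the term with $n=r+1$ is
$$\frac{r+1}m\Big(1-\binom tr\Big/\binom{m-1}r\Big)\ge\frac{r+1}m(1-2^{-r})\ge\frac rm.$$
So $r$ is achievable whenever $\Phi_r\ge1-\delta$.

### C. Converse Proof under Threshold Collusion

**Lemma 5.** Let $1\le r\le t<m$, and let $f$ be a polymatroid on an $m$-set $\mathcal P$ with $f(\mathcal P)<r+1$. For a uniform ordering $k_1,\dots,k_m$ of $\mathcal P$,
$$\Pr[f(k_{t+1}|k_1,\dots,k_t)\ge1]\le\Phi_r.$$

This implies the converse. Let $R<t+1$ be achievable. By Lemmas 1 and 2,
$$\Pr[f(k|T)\ge1]\ge1-\delta$$
for every $k\in\mathcal P$ and every $t$-subset $T\subseteq\mathcal P\setminus\{k\}$. In particular $R\ge1$. Average over $(k,T)$, and apply Lemma 5 to each realization of $f$. This gives $\Phi_{\lfloor R\rfloor}\ge1-\delta$.

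To prove Lemma 5, let $\pi_{j,n}$ be the law of the $j$th smallest element of a uniform $n$-subset of $[m]$:
$$\pi_{j,n}(s)=\binom{s-1}{j-1}\binom{m-s}{n-j}\Big/\binom mn.$$
We set $\pi_{j,n}=0$ for $n<j$. The next lemma is a discrete analogue of the classical representation of a sum of exponential variables as a mixture of gamma variables.

**Lemma 6.** Let $j,\beta\ge1$ and $j+\beta\le n\le m$. Let $\tau\sim\pi_{j,n}$, and let $\tau'$ be the minimum of a uniform $\beta$-subset of $\{\tau+1,\dots,m\}$. Then the law of $\tau'$ is a convex combination of the laws $\pi_{j+1,n'}$ with $j+\beta\le n'\le n$.

*Proof.* Realize $\tau$ as the $j$th element of a uniform $n$-subset $Q$. Draw the $\beta$-subset uniformly from the last $n-j$ elements of $Q$, which gives it the required conditional law. Then $\tau'$ is the $i$th element of $Q$. Here $i\in\{j+1,\dots,n\}$ is independent of $Q$, and has probability proportional to $\binom{n-i}{\beta-1}$.

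Put $\xi=n-i$. The beta integral and the binomial theorem give
$$\binom{i-1}j^{-1}=j\int_0^1v^{n-1-j-\xi}(1-v)^{j-1}\,dv,$$
$$\binom{\xi}{\beta-1}v^{-\xi}=\sum_{a\ge\beta-1}\binom\xi a\binom a{\beta-1}v^{-a}(1-v)^{a-\beta+1}.$$
Combining them,
$$\binom{n-i}{\beta-1}=\sum_{a=\beta-1}^{n-1-j}\lambda_a\binom{i-1}j\binom{n-i}a,$$
where
$$\lambda_a=j\binom a{\beta-1}\int_0^1v^{n-1-j-a}(1-v)^{j+a-\beta}\,dv>0.$$
As a function of $i$, the $a$th summand is proportional to the law of the $(j+1)$th element of a uniform $n'$-subset of $[n]$, with $n'=a+j+1$. A uniform $n'$-subset of $Q$ is a uniform $n'$-subset of $[m]$, so the claim follows. ∎

*Proof of Lemma 5.* Scan the ordering. *Accept* an element $k$ if $f(k|I)\ge1$, where $I$ is the set accepted so far. At most $r$ elements are accepted. By submodularity, it suffices to bound the probability of an acceptance at position $s=t+1$.

**Step 1: the acceptance positions.** Condition on the full accepted sequence $v_1,\dots,v_J$, where we may assume $1\le J\le r$. Let $\tau_1<\dots<\tau_J$ be their positions. Put
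$$A_j=\{k:f(k|v_1,\dots,v_j)\ge1\},\qquad n_j=|A_j|.$$
Then $A_j\subseteq A_{j-1}\setminus\{v_j\}$ and $A_J=\emptyset$. The conditioning event says exactly that $v_{j+1}$ comes first among the elements of $A_j$, for each $0\le j<J$.

Let $Q_j$ be the set of positions of $A_j$, so that $\tau_{j+1}=\min Q_j$. Every admissible chain $(Q_j)$ arises from the same number of orderings. Hence $Q_0$ is a uniform $n_0$-subset of $[m]$, and $Q_j$ is a uniform $n_j$-subset of $Q_{j-1}\setminus\{\tau_j\}$. By induction, given $\tau_1,\dots,\tau_j$, the set $Q_j$ is a uniform $n_j$-subset of $\{\tau_j+1,\dots,m\}$.

**Step 2: a monotone mixture.** We have $\tau_1\sim\pi_{1,n_0}$. Apply Lemma 6 repeatedly with $\beta=n_j$, using its weights as the transition probabilities of a Markov chain. This gives random integers
$$n_0=\nu_1\ge\nu_2\ge\dots\ge\nu_J$$
with $\nu_j\ge n_{j-1}+j-1$ and $\Pr[\tau_j=s]=\mathbb E\,\pi_{j,\nu_j}(s)$. The lemma applies at each step because $n_{j-1}+j-1\ge n_j+j$.

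**Step 3: a common value of $n$.** For $j\le r<s$ and $j\le n\le m-s+j$,
$$\frac{\pi_{j,n+1}(s)}{\pi_{j,n}(s)}=\frac{(m-s-n+j)(n+1)}{(n+1-j)(m-n)}.$$
This is at least one exactly when $(n+1)s\le j(m+1)$. So $n\mapsto\pi_{j,n}(s)$ is unimodal, with a mode at $\mu_j=\lfloor j(m+1)/s\rfloor\in[m]$.

The $\mu_j$ are nondecreasing and the $\nu_j$ are nonincreasing. Hence the integer intervals with endpoints $\mu_j$ and $\nu_j$ intersect pairwise, and so have a common point $n$. Moving each $\nu_j$ to $n$ moves it toward its mode. Therefore
$$\sum_{j=1}^J\pi_{j,\nu_j}(s)\le\sum_{j=1}^r\pi_{j,n}(s).$$
The right side is the probability that a uniform $n$-subset of $[m]$ contains $t+1$ and at most $r-1$ elements of $[t]$. By (3), it is at most $\Phi_r$. Taking expectations completes the proof. ∎

## VII. Proof of Security

It remains to prove Lemma 4. First fix one outcome of the random key system.

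Let $\Psi:\mathbb F^{Rd}\to V$ be a linear map with indeterminate entries. For each hidden requirement, compose (10) with $\Psi$. The first $r_cd+e$ columns of the result have a determinant that is a nonzero polynomial of degree at most $Rd$. For large $\mathbb F$, the Schwartz–Zippel lemma gives one $\Psi$ for which all these determinants are nonzero.

Draw the source key uniformly from $\mathbb F^{Rd}$, and evaluate the keys and masks at its image under $\Psi$. Send
$$X_k=W_k+N_k,\qquad Y_u=\sum_{k\in\mathcal K_u}X_k.$$
Then $\sum_uY_u=\sigma_{\mathcal K}$. For a hidden requirement, the block sums of the masks are jointly uniform given $(W_{\mathcal K},Z_T)$. For an inactive requirement this holds vacuously. We show that it implies $\Delta_c=0$.

**Proof of relay security.** The messages of users in $T$ are functions of $C_c$. The messages $X_{B_c}$ are uniform given $(W_{S\cup T},Z_T)$. The remaining messages in the cluster come from users outside $S\cup T$, and are uniform given $(W_{S\cup T},Z_{\mathcal K})$. So $X_{\mathcal K_u\setminus T}$ is uniform given $(W_S,C_c)$.

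**Proof of server security.** The messages of clusters contained in $T$ are functions of $C_c$. The messages of clusters that carry a block are jointly uniform given $(W_{\mathcal K},Z_T)$.

If $S\cup T\ne\mathcal K$, every remaining cluster has a user outside $S\cup T$. Given $(W_{S\cup T},\sigma_{\mathcal K},Z_{\mathcal K})$, the messages of these clusters are uniform subject to $\sum_uY_u=\sigma_{\mathcal K}$. If $S\cup T=\mathcal K$, at most one cluster remains, and that equation determines its message. In both cases, the law of $Y_{[U]}$ given $(W_S,C_c)$ depends only on $C_c$.

**The random choice.** With probability $\eta$, the dealer tells all users to send zero, which leaks nothing. Otherwise it draws the random key system and uses the scheme above. The outcome is included in the source key and in each user's key, at a cost of $O(1)$ symbols. The relays and the server only add, so they need not know it. Thus $P_e\le\eta$.

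The kernel $P_{W_S|C_c}$ does not depend on the keys. So both distributions in $\Delta_c$ are mixtures over the dealer's outcome, with the same weights. By convexity of total variation,
$$\Delta_c\le(1-\eta)\delta=\epsilon.$$
Letting the extension degree of $\mathbb F$ grow gives $L\to\infty$ and key rate $R$. ∎

## VIII. Conclusion

For long uniform inputs, statistical security gives no saving in the key rate of heterogeneous HSA until the leakage reaches a positive threshold. Over feasible $K$-user instances, the smallest threshold is $(4+o(1))/K^2$. It is at least $1/(2K)$ without helpers or without clustering. Beyond the threshold, the saving is at most a fraction $\delta$ of the key, and we found it exactly in two families.

### A. Future Work

We have not determined $R^*(\epsilon,\eta)$ above the threshold for general instances. The scheme of Section V lets two users share a key, so it lies outside the class of random allocations that suffices for Theorem 3. It is also open whether Theorem 3(b) extends to protected sets of size two or more, where the clustering affects the answer. Finally, our bounds are asymptotic in $L$, and the second-order terms remain to be found.
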